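# Sharp minimax estimation of the hazard rate: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2016) obtained asymptotic minimax lower bounds for the MISE of estimating a hazard rate on a unit interval from an uncensored sample, over two global and two local Sobolev classes of order $\alpha\ge1$. We give a short proof of all four bounds under the original assumptions. (i) The prior is a single random cosine series multiplied by a fixed cosine polynomial, and the van Trees inequality is applied to it pointwise. No partition of the interval, mollifiers or local asymptotic normality are used. (ii) A second short argument shows that Efromovich's data-driven estimator attains the bounds. (iii) For the second global class the sharp constant turns out to be strictly larger than the published one.

**Keywords** Adaptation · Hazard rate · MISE · Pinsker constant · Van Trees inequality

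## 1 Introduction

A lifetime $X$ with density $p$ and survivor function $G$ has hazard rate $h=p/G$. Conversely, $G(x)=\exp(-\int_0^xh)$ and $p=hG$. Given independent copies $X_1,\dots,X_n$ of $X$, the problem is to estimate $h$ on $I=[a,a+1]$, where $a\ge0$ and $G(a)>0$, with the smallest mean integrated squared error (MISE).

Exact asymptotics of the minimax MISE over Sobolev classes go back to Pinsker (1980) for Gaussian white noise. Efromovich and Pinsker (1982) treated densities, and Golubev (1991) treated local classes. The hazard rate was treated by Efromovich (2016), cited below as [E]. Its special feature is that the noise intensity $h/G$ varies over $I$, so a least favorable prior must vary with it.

In [E] this is arranged by cutting $I$ into a growing number of pieces, giving each piece a Gaussian prior with variance proportional to the local noise intensity, and joining the pieces with mollifiers. The proof takes twelve steps and relies on uniform local asymptotic normality. It is known that the van Trees inequality can replace the latter tool; see Gill and Levit (1995) and, for ellipsoids, Belitser and Levit (1995). The closest argument of this kind that we know for spatially varying noise is that of Galtchouk and Pergamenshchikov (2009) in heteroscedastic regression. It still needs the partition, the mollifiers and the estimates that come with them.

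We avoid the partition by multiplying one random cosine series by a cosine polynomial $w$ close to $(h/G)^{1/2}$. This multiplier cancels the weight in the Fisher information. It also moves each frequency by a bounded amount, so the Sobolev constraint and the constraints on low frequencies can be checked directly. The products are not orthogonal, which is harmless because the Bayes risk is bounded at each point separately.

The outcome is a proof of Theorems 1–4 of [E], and of their sharpness through the oracle and data-driven estimators of its Theorems 6 and 7. One constant has to be increased, as explained in Remark 1. The assertions in Theorem 5 of [E] about particular linear estimators are not needed and are not reproved. No result of [E] is used.

Section 2 states the lower bounds and Sect. 3 the matching upper bounds. Section 4 discusses the method. All proofs are in Sect. 5.

## 2 Lower minimax bounds

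Fix $\alpha\ge1$. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the $L_2$ and supremum norms on $I$. Put $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi j(x-a))$ for $j\ge1$, and

$$\theta_j(f)=\int_If\varphi_j,\qquad \mathcal E_M(f)=\sum_{j\ge M}(\pi j)^{2\alpha}\theta_j^2(f),\qquad d(h)=\int_I\frac hG=\frac{e^{\theta_0(h)}-1}{G(a)}.$$

A function with absolutely summable coefficients is identified on $I$ with the sum of its cosine series. The minimax risk over a class $\mathcal S$ is

$$\mathcal R_n(\mathcal S)=\inf_{\check h}\sup_{h\in\mathcal S}E_h\|\check h-h\|^2,$$

where $\check h$ may depend on the sample and on everything that defines $\mathcal S$. It will be compared with

$$R_n(Q,d)=[(2\alpha+1)Q]^{1/(2\alpha+1)}\left[\frac{\alpha d}{\pi(\alpha+1)n}\right]^{2\alpha/(2\alpha+1)}.$$

All the lower bounds come from one statement about a shrinking neighborhood. Set $\delta_n=n^{-\alpha/(2\alpha+1)}\ln n$.

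**Theorem 1** (Shrinking neighborhood) *Let $h_0$ be a hazard rate that is continuous and positive on $I$, with $G_0(a)>0$. Let $h_n$ equal $h_0$ outside $I$ and converge to $h_0$ uniformly on $I$. Let $Q>0$ and $1\le M_n=o(n^{1/(2\alpha+1)})$. Denote by $\mathcal F_n$ the set of functions $h_n+f\mathbf 1_I$, where $f$ is a cosine polynomial with*

$$\theta_j(f)=0\ \text{ for } j<M_n,\qquad \mathcal E_1(f)\le Q,\qquad\|f\|_\infty<\delta_n.\tag{1}$$

*Then $\mathcal R_n(\mathcal F_n)\ge R_n(Q,d(h_0))(1+o(1))$.*

We now recall the classes of [E]. Their members are hazard rates, and $Q,Q_0,c_1,c_2,\rho,\beta$ are positive constants. In the global classes $G(a)=g\in(0,1]$ is prescribed, with $g=1$ if $a=0$:

$$\begin{aligned}\mathcal S_1&=\{h:\ G(a)=g,\ \ 0<\theta_0(h)\le Q_0,\ \ \mathcal E_1(h)\le Q\},\\ \mathcal S_2&=\{h:\ G(a)=g,\ \ c_1\|h\|^2+c_2\mathcal E_1(h)\le Q\}.\end{aligned}$$

In the local classes $h$ coincides outside $I$ with a pivot $h_0$ having $G_0(a)>0$, and is restricted on $I$ as follows.

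- In $\mathcal S_3$, $h=h_0+f$ with $\theta_0(f)=0$, $\mathcal E_1(f)\le Q$ and $\|f\|_\infty<\rho$. It is assumed that $\inf_Ih_0\ge\rho$ and $\sum_jj^{2\alpha+\beta}\theta_j^2(h_0)<\infty$.
- In $\mathcal S_4$, $h=\sum_{j<M_n}\theta_j(h_0)\varphi_j+f$ with $\theta_j(f)=0$ for $j<M_n$, $\mathcal E_1(f)\le Q$ and $\|f\|_\infty<\rho_n$. It is assumed that $\min_Ih_0>0$, $\sum_j|\theta_j(h_0)|<\infty$, $\delta_n\le\rho_n\to0$, $M_n\to\infty$ and $M_n\le n^{1/(2\alpha+1)}/\ln^2n$.

Let $z_*$ be the unique positive root of

$$c_1z\,[z+(1-e^{-z})/\alpha]=Q,\tag{2}$$

and put

$$R_{n,1}=R_n\Big(Q,\frac{e^{Q_0}-1}g\Big),\qquad R_{n,2}=R_n\Big(\frac{Q-c_1z_*^2}{c_2},\frac{e^{z_*}-1}g\Big),\qquad R_{n,3}=R_{n,4}=R_n(Q,d(h_0)).$$

**Theorem 2** (Global and local minimax) *For $i=1,2,3,4$ we have $\mathcal R_n(\mathcal S_i)\ge R_{n,i}(1+o(1))$.*

*Remark 1* For $i=1,3,4$ this is Theorem $i$ of [E]. For $i=2$, consider

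$$R_n\big((Q-c_1z^2)/c_2,\ (e^z-1)/g\big),\qquad0\le z\le(Q/c_1)^{1/2}.\tag{3}$$

Its $(2\alpha+1)$th power is proportional to $(Q-c_1z^2)(e^z-1)^{2\alpha}$. For $z>0$ the derivative of this product has the sign of $Q-c_1z[z+(1-e^{-z})/\alpha]$, so $z_*$ is the unique maximizer of (3). Theorem 2 of [E] evaluates (3) at the positive root of $c_1z[z+(e^z-1)/\alpha]=Q$, which is smaller than $z_*$. The discrepancy comes from a factor $e^z$ missing in the derivative computed after formula (122) of [E]. The published lower bound therefore follows from ours, but it is not sharp, and the case $i=2$ of Theorems 5–7 of [E] cannot hold as printed.

## 3 Efficient and adaptive estimation

We recall the blockwise estimators of [E], which follow the method of Efromovich (1985). Let $Y(x)=\#\{l:X_l\ge x\}$ and

$$\hat\theta_j=\sum_{l:X_l\in I}\frac{\varphi_j(X_l)}{Y(X_l)},\qquad\hat d=n\sum_{l:X_l\in I}\frac1{Y^2(X_l)}.$$

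Put $\gamma=1/(\ln n\,\ln\ln n)$. Split $\{0,1,\dots\}$ into consecutive blocks $B_k$ of length $L_k=1$ for $k\le\ln n$ and $L_k=\lfloor(1+\gamma)^k\rfloor+1$ for $k>\ln n$. Let $K$ be the first index with $L_1+\dots+L_K>n^{1/3}\ln\ln n$. Write

$$y_k=(\hat\theta_j)_{j\in B_k},\qquad t_k=(\theta_j(h))_{j\in B_k},\qquad s_k=L_kd(h)/n,\qquad\hat s_k=L_k\hat d/n.$$

With $|\cdot|$ the Euclidean norm and $0/0=0$, define

$$\mu_k=\frac{|t_k|^2}{|t_k|^2+s_k},\qquad\hat\mu_k=\Big(1-\frac{\hat s_k}{|y_k|^2}\Big)\mathbf 1\Big\{|y_k|^2>\hat s_k+\frac{L_k}{n\ln n}\Big\}.$$

The oracle and the data-driven estimator are, respectively,

$$\tilde h=\sum_{k\le K}\mu_k\sum_{j\in B_k}\hat\theta_j\varphi_j,\qquad\hat h=\sum_{k\le K}\hat\mu_k\sum_{j\in B_k}\hat\theta_j\varphi_j.$$

**Theorem 3** (Sharpness and adaptation) *For $i=1,2,3,4$, the maximal MISE over $\mathcal S_i$ of each of $\tilde h$ and $\hat h$ is at most $R_{n,i}(1+o(1))$. Hence $\mathcal R_n(\mathcal S_i)=R_{n,i}(1+o(1))$, and $\hat h$ is sharp minimax over all four classes.*

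## 4 Discussion

*Least favorable prior* The variances of our prior are Pinsker's, and the principle that they should follow the local noise intensity is already in [E]. Bounded, nearly Gaussian coefficients are a known companion of the van Trees inequality (Belitser and Levit 1995). The information identity (7) below is also known (Efron and Johnstone 1990). The simplification comes from combining the polynomial multiplier with a pointwise risk bound. Beyond calculus, the lower bound uses only the Weierstrass theorem and the inequalities of Chebyshev and Hoeffding.

*Adaptation* Comparing blockwise constant weights with monotone ones is standard, as is the blockwise Stein rule; see Tsybakov (2009, Chap. 3). Our shortcut is to view the oracle as a Stein rule with a random radius. The rule is Lipschitz in its radius, so it is enough to show that $|y_k|$ concentrates.

## 5 Proofs

Throughout, $n$ is large. For $Q,d>0$ define the real number $J=J(n,Q,d)$ by the first of the following equalities. The second follows by substitution.

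$$\frac Q{(\pi J)^{2\alpha}}=\frac{dJ}n\cdot\frac\alpha{(\alpha+1)(2\alpha+1)},\qquad R_n(Q,d)=\frac{dJ}n\cdot\frac\alpha{\alpha+1}.\tag{4}$$

Thus $J\asymp n^{1/(2\alpha+1)}$, and in particular $J=O(n^{1/3})$.

**Proof of Theorem 1** Put $d=d(h_0)$ and fix $\varepsilon\in(0,1/2)$. Constants $C,C_0$ may depend on $\varepsilon$ but not on $n$.

*Step 1: the prior.* By the Weierstrass theorem there is a cosine polynomial $w$, of degree $m$ say, with

$$(1-\varepsilon)h_0/G_0<w^2<h_0/G_0\quad\text{on }I.$$

Then $W=\|w\|^2$ satisfies $(1-\varepsilon)d<W<d$. By the product formula for cosines, for $j>m$ the function $w\varphi_j$ contains only frequencies in $[j-m,j+m]$. Also $\|w\varphi_j\|^2=W$, because $\varphi_j^2=1+\varphi_{2j}/\sqrt2$ and $w^2$ has degree $2m$.

Let $q$ be a symmetric, compactly supported $C^1$ density with variance $1$ and Fisher information at most $1+\varepsilon$. One may take $q(t)\propto(1-t^2/(2\nu+3))_+^\nu$ with $\nu$ large, since its information is $1+3/(2\nu^2+\nu-3)$. For integers $\varepsilon J\le j<J$, draw $\xi_j$ independently from $q$ and set

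$$\sigma_j^2=(J/j)^\alpha-1,\qquad e_j=n^{-1/2}\sigma_jw\varphi_j\mathbf 1_I,\qquad f=\sum_j\xi_je_j,\qquad h=h_n+f.$$

Below, $E$ refers to the joint law of $\xi$ and a sample from $h$. The $\xi_j$ and $\sigma_j$ are bounded, so for every $\xi$ in the support,

$$\|f\|^2\le C_0J/n,\qquad\|f\|_\infty\le CJn^{-1/2}\to0,\qquad\|f'\|_\infty\le CJ^2n^{-1/2}.\tag{5}$$

Hence $h/G\to h_0/G_0$ uniformly in $\xi$ and $x\in I$. For large $n$, then, $h$ is a hazard rate, it is bounded away from zero on $I$, and

$$w^2G/h\le1\quad\text{on }I.\tag{6}$$

*Step 2: $\Pr(h\in\mathcal F_n)\to1$.* The first condition in (1) always holds, because $\varepsilon J-m\ge M_n$.

For the second, a Riemann sum and (4) give

$$E\,\mathcal E_1(f)=\sum_j\mathcal E_1(e_j)\le\frac Wn\sum_j(\pi(j+m))^{2\alpha}\sigma_j^2\le\frac{WJ(\pi J)^{2\alpha}}n\Big[\int_0^1(t^\alpha-t^{2\alpha})\,dt+o(1)\Big]=\frac WdQ+o(1).$$

The coefficient $\theta_i(f)$ depends only on the $\xi_j$ with $|j-i|\le m$, and is bounded by $Cn^{-1/2}$. So $\mathcal E_1(f)$ is a sum of at most $J+m$ terms bounded by $CJ^{2\alpha}/n\le C/J$, and terms more than $2m$ apart are independent. Its variance is therefore at most $C/J$. Since $W<d$, Chebyshev's inequality yields $\Pr(\mathcal E_1(f)>Q)\to0$.

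For the third, Hoeffding's inequality gives, at each $x\in I$,

$$\Pr(|f(x)|\ge\delta_n/2)\le2\exp(-n\delta_n^2/(CJ))\le2\exp(-C^{-1}\ln^2n).$$

Take a union bound over the points $a+i/n$, $0\le i\le n$. Between neighboring points $f$ varies by at most $CJ^2n^{-3/2}=o(\delta_n)$, by (5). Thus $\Pr(\|f\|_\infty\ge\delta_n)\to0$.

*Step 3: the Bayes risk.* Let $u$ be bounded and vanish outside $I$, and put $U(x)=\int_0^xu$. The derivative of $\ln p(X)=\ln h(X)-\int_0^Xh$ in the direction $u$ is $\ell_u(X)=(u/h)(X)-U(X)$. Fubini's theorem gives $E_hU(X)=\int uG$ and $E_hU^2(X)=2\int uUG$. Since $p=hG$, it follows that

$$E_h\ell_u(X)=0,\qquad E_h\ell_u^2(X)=\int_Iu^2G/h.\tag{7}$$

The logarithmic derivative in $\xi_j$ of the joint density of $\xi$ and the sample is

$$Z_j=(q'/q)(\xi_j)+\sum_{l=1}^n\ell_{e_j}(X_l).$$

By (7) and (6), for any real numbers $u_j$,

$$E\Big(\sum_ju_jZ_j\Big)^2\le(1+\varepsilon)\sum_ju_j^2+\Big\|\sum_ju_j\sigma_j\varphi_j\Big\|^2\le(1+\varepsilon)\sum_ju_j^2(1+\sigma_j^2).\tag{8}$$

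Take any estimator, and let $\check h$ be its projection onto the $L_2(I)$ ball with center $h_n$ and radius $(C_0J/n)^{1/2}$. By (5), on the support of the prior the projection does not increase the loss, and $\|\check h-h\|^2\le4C_0J/n$. In particular $E\check h^2(x)<\infty$ for almost every $x\in I$.

Fix such an $x$. The joint density is $C^1$ in $\xi_j$ and vanishes at the endpoints of the support of $q$, so integration by parts gives

$$E\{(\check h(x)-h(x))Z_j\}=e_j(x).$$

Multiply by $u_j=e_j(x)/(1+\sigma_j^2)$, sum over $j$, and apply the Cauchy–Schwarz inequality and (8). This yields the van Trees bound

$$E(\check h(x)-h(x))^2\ge\frac1{1+\varepsilon}\sum_j\frac{e_j^2(x)}{1+\sigma_j^2}.$$

Integrating over $I$, we obtain

$$E\|\check h-h\|^2\ge\frac W{(1+\varepsilon)n}\sum_{\varepsilon J\le j<J}\big[1-(j/J)^\alpha\big]\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{dJ}n\Big[\frac\alpha{\alpha+1}-\varepsilon+o(1)\Big].$$

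By Step 2, the event $\{h\notin\mathcal F_n\}$ contributes at most $(4C_0J/n)\Pr(h\notin\mathcal F_n)=o(J/n)$ to the left side. Its complement contributes at most the maximal risk of the original estimator over $\mathcal F_n$. The error terms do not depend on the estimator, so letting $\varepsilon\to0$ and using (4) completes the proof. $\square$

**Proof of Theorem 2** In each case we choose $\mathcal F_n$ so that $\mathcal F_n\subset\mathcal S_i$ for large $n$. For $i\le3$ take $h_n=h_0$ and $M_n=1$.

For $\mathcal S_1$, let $h_0$ be any hazard rate with $G_0(a)=g$ that equals $Q_0$ on $I$.

For $\mathcal S_2$, let it equal $z_*$ on $I$ instead, and use Theorem 1 with any $Q'<(Q-c_1z_*^2)/c_2$ in place of $Q$. Members of $\mathcal F_n$ satisfy $c_1\|h\|^2+c_2\mathcal E_1(h)\le c_1(z_*^2+\delta_n^2)+c_2Q'\le Q$ for large $n$. Then let $Q'\uparrow(Q-c_1z_*^2)/c_2$.

For $\mathcal S_3$ and $\mathcal S_4$, use the given pivot. Its coefficients are absolutely summable, so it is continuous on $I$ and is the uniform limit of its partial sums. For $\mathcal S_3$ it remains to note that $\delta_n<\rho$ eventually. For $\mathcal S_4$ take the given $M_n$, put $h_n=\sum_{j<M_n}\theta_j(h_0)\varphi_j$ on $I$, and recall that $\delta_n\le\rho_n$. $\square$

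We turn to the upper bound. On each of the four classes $\sum_j|\theta_j(h)|$ is bounded uniformly in $h$ and $n$, by the Cauchy–Schwarz inequality and the assumptions on the pivot. So for some constant $D$,

$$\|h\|_\infty\le D,\qquad G(a+1)\ge1/D.\tag{9}$$

From now on $h$ satisfies (9), $E=E_h$, $\theta_j=\theta_j(h)$, and $C$ depends only on $D$ and $\alpha$. We assume $d(h)>0$, since otherwise $h$, $\tilde h$ and $\hat h$ all vanish on $I$.

Let $b_k=\min B_k$. Summing a geometric series shows that $\gamma b_k\ge(1+\gamma)^k-2$ for $k>\ln n$. Consequently

$$L_k\le3+\gamma b_k,\qquad n^{1/3}\ln\ln n<b_{K+1}\le n^{1/2},\qquad K\le\ln^3n.\tag{10}$$

We compare $\hat\theta_j$ with the unbiased sample mean $\bar\theta_j=n^{-1}\sum_{l:X_l\in I}\varphi_j(X_l)/G(X_l)$.

**Lemma 1** *Under (9), $\sum_{j\le n}E(\hat\theta_j-\bar\theta_j)^2\le C/n$ and $E|\hat d-d(h)|\le Cn^{-1/2}$.*

*Proof* For $x\in I$, the variable $Y=Y(x)$ is binomial with parameters $n$ and $G=G(x)\ge1/D$. Thus

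$$E(Y-nG)^4\le Cn^2,\qquad E(Y+1)^{-2}\le2E\frac1{(Y+1)(Y+2)}\le\frac2{(nG)^2}.\tag{11}$$

Put $\Delta=\mathbf 1\{Y>0\}(1/Y-1/(nG))$. Then $(Y\Delta)^2\le Cn^{-2}(Y-nG)^2$ and $Y\Delta^2\le Cn^{-2}(Y-nG)^2/(Y+1)$. By (11) and the Cauchy–Schwarz inequality, $E(Y\Delta)^2\le C/n$ and $E(Y\Delta^2)\le C/n^2$.

Let $N(x)=\#\{l:X_l\le x\}$. We use the standard isometry for counting processes (Andersen et al. 1993, Chap. II): if $H$ is bounded and predictable, for instance a bounded Borel function of $(x,Y(x))$, then

$$E\Big[\int_IH\,(dN-Yh\,dx)\Big]^2=E\int_IH^2Yh\,dx.$$

Now

$$\hat\theta_j-\bar\theta_j=\int_I\varphi_j\Delta\,(dN-Yh\,dx)+\int_I\varphi_jY\Delta h\,dx.$$

By the isometry, the first term has second moment at most $C/n^2$ for each $j$. By Bessel's inequality, the second moments of the second terms sum to at most $E\|Y\Delta h\|^2\le C/n$. This proves the first claim.

Next, let $\Psi(y)=\sum_{i>y}i^{-2}$. Almost surely $\hat d=n\Psi(Y(a+1))-n\Psi(Y(a))$, whereas $d(h)=1/G(a+1)-1/G(a)$. Since $0\le\Psi(y)-(y+1)^{-1}\le(y+1)^{-2}$, (11) gives

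$$E\Big|n\Psi(Y)-\frac1G\Big|\le E\frac{|nG-Y-1|}{G(Y+1)}+nE(Y+1)^{-2}\le Cn^{-1/2}.\qquad\square$$

**Lemma 2** *Assume (9). For $k\le K$ put $\bar y_k=(\bar\theta_j)_{j\in B_k}$ and $r_k=(|t_k|^2+s_k)^{1/2}$. Then*

$$E|\bar y_k-t_k|^2\le s_k+C(s_k/n)^{1/2},\qquad E(|y_k|-r_k)^2\le C/n.$$

*Proof* Drop the index $k$ and put $v=h/G\le D^2$. The vector $\bar\zeta=\bar y-t$ is the mean of $n$ independent copies of a centered vector $\zeta$ with $|\zeta|^2\le CL\le Cn$. The covariance matrix of $\zeta$ is $\Gamma=(\int_I\varphi_i\varphi_jv)_{i,j\in B}-tt^{\mathsf T}$. It has operator norm at most $D^2$ and trace at most $2ns$.

By the identity $\varphi_j^2=1+\varphi_{2j}/\sqrt2$ for $j\ge1$ and Bessel's inequality,

$$\big|E|\bar\zeta|^2+|t|^2/n-s\big|\le L^{1/2}\|v\|/n\le C(s/n)^{1/2}.\tag{12}$$

This gives the first claim. Further, $E\langle t,\bar\zeta\rangle^2\le C|t|^2/n$, and expanding $|\bar\zeta|^2$ into uncorrelated terms gives

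$$\operatorname{Var}|\bar\zeta|^2\le n^{-3}E|\zeta|^4+2n^{-2}\operatorname{tr}\Gamma^2\le Cn^{-2}\operatorname{tr}\Gamma\le Cs/n.$$

We have $|\bar y|^2-r^2=2\langle t,\bar\zeta\rangle+|\bar\zeta|^2-s$ and $|t|\le D$. So these bounds and (12) yield $E(|\bar y|^2-r^2)^2\le Cr^2/n$. Since $(|\bar y|-r)^2\le(|\bar y|^2-r^2)^2/r^2$, we get $E(|\bar y|-r)^2\le C/n$. Lemma 1 allows us to replace $\bar y$ by $y$. $\square$

**Proof of Theorem 3** Take $M_n\to\infty$ with $M_n=o(n^{1/(2\alpha+1)})$, using the given sequence in the case of $\mathcal S_4$. Suppose that $h$ satisfies (9) and that

$$\mathcal E_{M_n}(h)\le Q',\qquad d(h)\le d',\qquad Q',d'\in[1/D,D].\tag{13}$$

We first show that both estimators have MISE at most $R(1+o(1))$, where $R=R_n(Q',d')$, uniformly in such $h,Q',d'$. Let $J=J(n,Q',d')$. Note that $K/n=o(R)$ and $J<b_{K+1}$ by (10).

*Step 1: the oracle.* Put

$$A=\sum_{k\le K}\big[\mu_k^2s_k+(1-\mu_k)^2|t_k|^2\big]+\sum_{j\ge b_{K+1}}\theta_j^2.$$

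Let $\lambda_j=1$ for $j<M_n$ and $\lambda_j=(1-(j/J)^\alpha)_+$ otherwise. This sequence is nonincreasing, so telescoping and (10) give

$$\sum_kL_k\lambda_{b_k}^2-\sum_j\lambda_j^2\le\sum_{k:\,b_k<J}L_k(\lambda_{b_k}^2-\lambda_{b_{k+1}}^2)\le3+\gamma J=o(J).$$

The weight $\mu_k$ minimizes the $k$th bracket in $A$. Replacing it by $\lambda_{b_k}$ and using (4), we get

$$A\le\frac{d'}n\Big[\sum_j\lambda_j^2+o(J)\Big]+\sum_j(1-\lambda_j)^2\theta_j^2\le\frac{d'J}n\Big[\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}+o(1)\Big]+\frac{Q'}{(\pi J)^{2\alpha}}=R(1+o(1)).$$

If the oracle used $\bar y_k$ in place of $y_k$, its MISE would be at most $A+C(KA/n)^{1/2}$, by Lemma 2 and the Cauchy–Schwarz inequality. By Lemma 1, returning to $y_k$ changes the square root of the MISE by at most $Cn^{-1/2}$. Hence $E\|\tilde h-h\|^2\le R(1+o(1))$.

*Step 2: the Stein rule.* For $\tau\ge0$ let $T_\tau(y)=(1-\tau^2/|y|^2)_+\,y$, with $T_\tau(0)=0$. Differentiation in $\tau$ shows that $|T_\tau(y)-T_{\tau'}(y)|\le2|\tau-\tau'|$. The oracle's block $\mu_ky_k$ equals $T_\tau(y_k)$ with $\tau=\sqrt{s_k}\,|y_k|/r_k$. Put $\hat t_k=T_{\sqrt{\hat s_k}}(y_k)$. As $\sqrt{s_k}\le r_k$,

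$$|\hat t_k-\mu_ky_k|\le2\big|\sqrt{\hat s_k}-\sqrt{s_k}\big|+2\big||y_k|-r_k\big|.$$

By Lemma 1 and (10), $E(\sqrt{\hat s_k}-\sqrt{s_k})^2\le E|\hat s_k-s_k|\le CL_kn^{-3/2}\le C/n$. Together with Lemma 2 this gives

$$\sum_{k\le K}E|\hat t_k-\mu_ky_k|^2\le CK/n=o(R).\tag{14}$$

*Step 3: the threshold.* If the indicator in $\hat\mu_k$ equals one, then $\hat\mu_ky_k=\hat t_k$. Otherwise $\hat\mu_ky_k=0$ and $|\hat t_k|^2\le(|y_k|^2-\hat s_k)_+\le L_k/(n\ln n)$. In both cases

$$|\hat\mu_ky_k-t_k|\le|\hat t_k-t_k|+\omega_k,\qquad\omega_k^2=\min\{|t_k|^2,\ L_k/(n\ln n)\}.$$

Use the second entry of the minimum when $b_k<J\sqrt{\ln n}$ and the first otherwise. By (10) and (13),

$$\sum_k\omega_k^2\le\frac{2J\sqrt{\ln n}}{n\ln n}+\frac{Q'}{(\pi J\sqrt{\ln n})^{2\alpha}}=o(R).$$

Minkowski's inequality, (14) and Step 1 now give $E\|\hat h-h\|^2\le R(1+o(1))$.

*Step 4: the four classes.* The following bounds hold uniformly over the respective classes.

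- On $\mathcal S_1$, $\mathcal E_{M_n}(h)\le Q$ and $d(h)\le(e^{Q_0}-1)/g$.
- On $\mathcal S_2$, with $z=\theta_0(h)\in[0,(Q/c_1)^{1/2}]$, we have $\mathcal E_{M_n}(h)\le(Q-c_1z^2)/c_2$ and $d(h)=(e^z-1)/g$.
- On $\mathcal S_3$, $\mathcal E_{M_n}(h)\le(Q^{1/2}+\mathcal E_{M_n}^{1/2}(h_0))^2=Q+o(1)$ and $d(h)=d(h_0)$.
- On $\mathcal S_4$, $\mathcal E_{M_n}(h)\le Q$ and $d(h)=d(h_0)$.

Let $Q'$ and $d'$ be these bounds increased by a fixed $\varepsilon>0$, and enlarge $D$ so that (13) holds. Apply Steps 1–3 and then let $\varepsilon\to0$. For $\mathcal S_2$, use also that $n^{2\alpha/(2\alpha+1)}R_n(Q',d')$ is uniformly continuous on bounded sets and that $z_*$ maximizes (3). This proves the upper bounds, and Theorem 2 supplies the matching lower bounds. $\square$
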